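# Estimation of the Number of Sources in Unbalanced Arrays Without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Minimum Description Length (RMDL) estimator of Fishler and Poor counts the $q$ sources seen by $p$ sensors with unequal, unknown noise levels. Its consistency is known under finite fourth moments. When the sensor noises are independent, classical results on factor analysis reach finite second moments. Impulsive noise may have neither.

This paper finds how far consistency extends when the sensor noises are independent. After mean removal, the RMDL estimator asymptotically never overestimates, whatever the distributions. For finite-power sources and noises of a common shape, it is consistent if and only if $t^{4/3}(\log t)^{1/3}P(|n|>t)\to0$. If sensor $i$ has tail index $\alpha_i$, it is consistent for almost every steering matrix if and only if, after the $q-1$ best sensors are set aside, at least $q$ ordered pairs satisfy $1/\alpha_i+1/\alpha_j<3/2$. We then construct an MDL type estimator that is strongly consistent for all nondegenerate source distributions and all noise distributions. It works for almost every steering matrix whenever $(p-q+1)^2>p$, and this range cannot be enlarged.

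## I. Introduction

### A. Motivation

Most array processing methods take the number of sources as an input. Wax and Kailath [1] estimated it by the Minimum Description Length (MDL) criterion, and Zhao, Krishnaiah and Bai [2] proved strong consistency. Both works assume equal noise power at all sensors. Fishler and Poor [3] gave each sensor its own noise level, which turns the model into that of factor analysis. Their main result is that the resulting RMDL estimator is consistent for Gaussian data and, more generally, for data with finite fourth moments.

Related work falls into two groups. In the first, the array size is fixed. Nguyen and Hirose [4] proved strong consistency of the same type of criterion for real data over compact parameter sets. They allow certain misspecified covariance structures, and they also assume fourth moments. Anderson and Amemiya [5], [6] showed that the Gaussian asymptotic theory of factor analysis needs only second moments if the noise components are independent. Their work is the closest to Section II. Klüppelberg and Kuhn [7] avoid moments by working in a different model, with an elliptical copula. The second group counts factors in heavy-tailed data with a growing number of sensors; see, for example, [8]–[10].

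These results do not cover a fixed array whose sensors suffer independent impulsive disturbances of infinite variance, such as electrode artifacts. Two questions arise: when does the RMDL estimator remain consistent, and can the sources be counted when it does not? We answer the first with necessary and sufficient conditions, in which the critical moment is $4/3$. We answer the second with an estimator that needs no moments of either the sources or the noise.

### B. Problem Formulation

An array of $p\ge2$ sensors receives $q<p$ sources:
$$x(t)=As(t)+n(t),\qquad t=1,\dots,N.\tag{1}$$
The steering matrix $A\in\mathbb C^{p\times q}$ is unknown and has rank $q$. Each result below states which of the following assumptions it uses.

**(A)** The noise at each sensor is independent and identically distributed (i.i.d.) in time. The $p$ noise sequences and the source sequence are mutually independent.

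**(B)** The noise distributions have no atoms. Either they are symmetric about zero, as circular noise is, or the sample mean is subtracted from the snapshots.

Define
$$\hat R=\frac1N\sum_t x(t)x(t)^H,\qquad \hat R_s=\frac1N\sum_t s(t)s(t)^H,\qquad \tau_i=\frac1N\sum_t|n_i(t)|^2 .$$
When the mean is subtracted, all three sequences are centered at their sample means in these definitions.

**(C)** $\hat R_s$ converges in probability to a positive definite matrix $R_s$.

An estimator $\hat q$ is *consistent* if $P(\hat q\ne q)\to0$, and *strongly consistent* if almost surely $\hat q=q$ for all large $N$. "Almost every" refers to Lebesgue measure.

### C. Information Theoretic Criteria and MDL Estimators

Let $\mathcal M_k$ be the set of matrices $L+T$, where $L\succeq0$ has rank at most $k$ and $T\succ0$ is diagonal. For $R,\Sigma\succ0$ put
$$D(R\|\Sigma)=\operatorname{Tr}(\Sigma^{-1}R)-\log\det(\Sigma^{-1}R)-p,\qquad \Delta_k(R)=\inf_{\Sigma\in\mathcal M_k}D(R\|\Sigma).$$
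Up to terms that do not depend on $k$, the minimized negative Gaussian log-likelihood is $N\Delta_k(\hat R)$. The RMDL estimator is therefore
$$\hat q_{\rm RMDL}=\arg\min_{0\le k<p}\{N\Delta_k(\hat R)+c_N\pi_k\},\qquad \pi_k=k(2p-k).\tag{2}$$
We take $c_N=\frac12\log N$ unless stated otherwise, and set $\hat q_{\rm RMDL}=0$ if $\hat R$ is singular. Note that $\pi_{k+1}-\pi_k\ge3$ for $k\le p-2$.

### D. Organization of the Paper

Section II treats identifiability and gives the exact conditions for consistency of (2). Section III presents the estimator that needs no moments. Section IV contains examples, and Section V concludes. The proofs are in the appendices.

## II. Identifiability and Consistency of the RMDL Estimator

### A. Identifiability

Lemma 1 of [3] attributes every failure of identifiability to a source received at a single sensor. There are other failures. The matrix
$$L=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2/3\end{pmatrix}\succeq0$$
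has rank two and null vector $(1,1,-3)^T$, so its range contains no coordinate vector. Yet $L+I=\mathbf 1\mathbf 1^T+\operatorname{diag}(2,2,2/3)$ describes one source. We therefore need a different condition. It must also apply when only some sensor pairs carry usable information.

A *pattern* $\mathcal E$ is a symmetric set of ordered pairs $(i,j)$ with $i\neq j$. It is a *staircase* if $(i,j)\in\mathcal E$, $i'<i$ and $i'\ne j$ imply $(i',j)\in\mathcal E$. Let $H_{\mathcal E}$ be the real vector space of Hermitian matrices supported on $\mathcal E$. Let $L_{\mathcal E}$ be $L$ with its entries outside $\mathcal E$ set to zero. Put
$$\nu(\mathcal E)=\#\{(i,j)\in\mathcal E:\ i\ge q,\ j\ge q\}.$$

For $q\ge1$, let $\mathcal I$ be the set of real polynomials on $H_{\mathcal E}$ that vanish at $(BB^H)_{\mathcal E}$ for every $B\in\mathbb C^{p\times(q-1)}$. A Hermitian matrix $L$ is *regular on $\mathcal E$* if $f(L_{\mathcal E})\ne0$ for some $f\in\mathcal I$. In words, its entries violate an identity that $q-1$ sources always obey. "Regular" alone refers to the full pattern of all pairs $i\ne j$. For $q=0$, regularity imposes no condition.

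**Lemma 1.** Let $q\ge1$, let $\mathcal E$ be a staircase, and let $G\succ0$ be $q\times q$.

(a) If $\nu(\mathcal E)\ge q$, then $AGA^H$ is regular on $\mathcal E$ for almost every $A$.

(b) If $\nu(\mathcal E)<q$, then for each $\epsilon>0$ there is an open set $\mathcal U$ of Hermitian matrices with two properties. First, $AGA^H\in\mathcal U$ for a nonempty open set of full-rank $A$. Second, for each $L\in\mathcal U$ there is $L'\succeq0$ of rank less than $q$ with $L'_{\mathcal E}=L_{\mathcal E}$ and $\|L-L'\|_F<\epsilon$.

(c) If two disjoint sets of rows of $A$ each have rank $q$, then $AGA^H$ is regular.

*Proof:* See Appendix A.

For the full pattern, $\nu=(p-q+1)(p-q)$, and $\nu\ge q$ becomes
$$(p-q+1)^2>p.\tag{3}$$
Suppose (3) fails, and take $\epsilon$ smaller than all the noise powers. Part (b) then gives an open set of steering matrices for which circular Gaussian data have exactly the distribution of a scenario with fewer sources. Thus (3) is the limit of almost-everywhere identifiability.

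Condition (3) is a complex form of Ledermann's bound [11], [13], and part (c) is an argument of the type used by Anderson and Rubin [12]. The count for general staircases is needed in Theorem 3.

### B. Consistency of the RMDL Estimator

With infinite variance, $\hat R$ has no limit. We compare it instead with the random matrix
$$\tilde R=\hat L+T,\qquad \hat L=A\hat R_sA^H,\qquad T=\operatorname{diag}(\tau_1,\dots,\tau_p),$$
which lies in $\mathcal M_q$. Anderson and Amemiya [5] used such centering at the realized powers in the finite-variance case. Define
$$\Lambda_N=\min_{k<q}\frac{N\Delta_k(\tilde R)}{c_N(\pi_q-\pi_k)},$$
with $\Lambda_N=\infty$ if $q=0$.

**Theorem 1.** Assume (A) and (B). Let $N\ge2$, $0<c_N\le N$ and $0<\epsilon\le1$. With probability at least $1-1536p^2/(\epsilon^2c_N)$, all of the following hold:

1. $\hat q_{\rm RMDL}\le q$.
2. If $\Lambda_N\ge1+\epsilon$, then $\hat q_{\rm RMDL}=q$.
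3. If $\Lambda_N\le1-\epsilon$, then $\hat q_{\rm RMDL}<q$.

*Proof:* See Appendix B.

The constant is not optimized. The bound is uniform over all steering matrices, all source waveforms, and all noise distributions allowed by (B). So independent impulses asymptotically create no false sources. They can only hide true ones, by raising the realized powers $\tau_i$. The next theorem says exactly when this happens.

**Theorem 2.** Assume (A)–(C), let $q\ge1$, and let $AR_sA^H$ be regular. Suppose $n_i(t)$ is distributed as $\sigma_i\xi$, with arbitrary levels $\sigma_i>0$. Then the RMDL estimator is consistent if and only if
$$\lim_{t\to\infty}t^{4/3}(\log t)^{1/3}\,P(|\xi|>t)=0.\tag{4}$$

*Proof:* See Appendix C.

Sensors may differ in impulsiveness as well as in level. Give sensor $i$ the *tail index* $\alpha_i=2$ if its noise has finite variance. Give it the index $\alpha_i\in(0,2)$ if $t^{\alpha_i}P(|n_i|>t)$ stays between two positive constants for large $t$.

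**Theorem 3.** Assume (A)–(C) and $q\ge1$. Let the sensors have tail indices $\alpha_1\ge\dots\ge\alpha_p$, and put
$$\nu=\#\Big\{(i,j):\ q\le i,j\le p,\ \ i\ne j,\ \ \frac1{\alpha_i}+\frac1{\alpha_j}<\frac32\Big\}.$$

(a) If $\nu\ge q$, the RMDL estimator is consistent for almost every $A$.

(b) If $\nu<q$, then $P(\hat q_{\rm RMDL}<q)\to1$ for a nonempty open set of $A$. This holds for every penalty with $c_N\to\infty$ and $c_N\le N$.

*Proof:* See Appendix C.

The non-Gaussian result of [3] allows noise that is uncorrelated across sensors without being independent. In that setting the fourth moment can be weakened only slightly, and we can say by how much.

**Theorem 4.** Let the snapshots be i.i.d. and uncentered, with $R=\mathbb E\,xx^H\in\mathcal M_q$. If $q\ge1$, assume $\Delta_{q-1}(R)>0$. The RMDL estimator is consistent if
$$\mathbb E\min(\|x\|^4,t)=o(\log t),\qquad t\to\infty.\tag{5}$$
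Conversely, let $q=0$ and $x=\rho g$, where $g\sim\mathcal{CN}(0,I)$ and $\rho>0$ are independent and $\mathbb E\rho^2<\infty$. Then consistency implies (5).

*Proof:* See Appendix D.

Independence across sensors is therefore what lowers the critical moment from $4$ to $4/3$.

## III. A Moment-Free Estimation Algorithm

By Theorem 3, changing the diverging penalty does not rescue (2) in very impulsive noise. We replace $\hat R$ by a matrix that can be estimated under every distribution and whose limit is still exactly diagonal plus low rank.

Let $\varphi(v)=\mathbb E\exp(2\mathrm i\operatorname{Re}v^Hx)$ and $\psi=-\log|\varphi|$. Define $\varphi_s,\psi_s$ for the source vector and $\psi_i$ for the $i$th noise in the same way. Wherever $\varphi\neq0$, independence gives
$$\psi(v)=\psi_s(A^Hv)+\sum_i\psi_i(v_i).\tag{6}$$
Write $(\mathcal Hu)_{ij}=\partial^2u/\partial\bar v_i\partial v_j$ for the complex Hessian. Formally, $\mathcal H\psi$ has the required structure. Hessians of log-characteristic functions were used for source separation by Yeredor [16] and by Goyal, Vempala and Xiao [17], and on damped heavy-tailed data in [18].

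Without moments, two difficulties appear. First, $\psi$ need not be differentiable, so we move the derivatives onto a smooth kernel. Weighted integrals of an empirical log-characteristic function are familiar from the estimation of Lévy processes [19]. Second, a given kernel may lose some of the sources. We prove that a random kernel almost surely loses none.

Let $h_0(w)=\exp(-1/(1-\|w\|^2))$ on the open unit ball of $\mathbb C^p$, and $h_0=0$ elsewhere. Draw $\zeta_l\in\mathbb R$ and $\theta_l\in\mathbb C^p$ once, as independent standard Gaussians that are independent of the data. Set
$$h(w)=h_0(w)\sum_{l=1}^{p^2}\zeta_l\exp(\operatorname{Re}\theta_l^Hw),\tag{7}$$
and rescale $h$ so that $\int\|\mathcal Hh\|_F\,dw=1$. The algorithm uses the raw snapshots:

1. Find the least integer $\hat m\ge0$ such that at least $90\%$ of the snapshots satisfy $\|x(t)\|\le2^{\hat m}$. Put $r=2^{-\hat m-2}$.
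2. With $\hat\varphi(v)=N^{-1}\sum_t\exp(2\mathrm i\operatorname{Re}v^Hx(t))$, form
$$\hat\Gamma=-\int\log\max\{|\hat\varphi(rw)|,\tfrac12\}\,\mathcal Hh(w)\,dw.\tag{8}$$
3. Let $d_k(\hat\Gamma)$ be the Frobenius distance from $\hat\Gamma$ to the set of sums of a real diagonal matrix and a Hermitian matrix of rank at most $k$.
4. Output
$$\hat q_{\rm CF}=\arg\min_{0\le k<p}\{Nd_k(\hat\Gamma)^2+c_N\pi_k\}.$$

Call $s$ *nondegenerate* if no combination $a^Hs$ with $a\ne0$ is almost surely constant. Its components may be dependent or discrete. For small $\rho>0$, let
$$\mathcal G_\rho=\Big\{\int\psi_s\,\mathcal Hg\,dz:\ g\text{ real, smooth, compactly supported in }\|z\|<\rho\Big\}.$$
These are finite-dimensional real vector spaces that shrink as $\rho$ decreases. They therefore equal one space $\mathcal G$ for all small $\rho$. This space takes the place of the source covariance.

**Lemma 2.** If $s$ is nondegenerate, then $\mathcal G$ contains a positive definite matrix. If $s$ has a finite covariance matrix $R_s$, then $R_s\in\mathcal G$.

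*Proof:* See Appendix E.

**Theorem 5.** Assume (A), with arbitrary noise distributions, and let the source vectors be i.i.d. and nondegenerate. Suppose $AGA^H$ is regular for some $G\in\mathcal G$. This is the case under each of the following conditions:

(a) Inequality (3) holds, and $A$ lies outside a null set that depends only on the source distribution.

(b) Two disjoint sets of rows of $A$ each have rank $q$.

(c) The sources have a finite covariance $R_s$, and $AR_sA^H$ is regular.

Let $c_N\to\infty$ and $c_N/N\to0$. Then for almost every choice of the parameters in (7) there is a constant $C$, independent of $N$, such that
$$P(\hat q_{\rm CF}\ne q)\le Ce^{-c_N/11}.$$
If also $c_N/\log\log N\to\infty$, as for the MDL penalty, then $\hat q_{\rm CF}$ is strongly consistent.

*Proof:* See Appendix E.

By the discussion after Lemma 1, the range in (a) is the largest possible.

In general, step 3 is a nonconvex least squares problem, and we make no claim about its complexity. It has a closed-form substitute when the row sets $I,J$ in (b) are known. Replace $d_k(\hat\Gamma)^2$ by the sum of the squared singular values of the block $\hat\Gamma_{IJ}$, omitting the $k$ largest. Appendix E shows that Theorem 5 holds for this version too.

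## IV. Examples

The following statements are consequences of the theorems; no simulations are reported.

First take the ten-element uniform linear array with three sources studied in [3]. Each half of $A$ is a Vandermonde matrix of rank three, so Lemma 1(c) applies. Let the sources be i.i.d. and nondegenerate with finite power, and let the sensor noises be independent and circular $\alpha$-stable with arbitrary levels. By Theorem 2, the RMDL estimator is consistent exactly when $\alpha>4/3$. By Theorem 5, the singular value version of $\hat q_{\rm CF}$ is strongly consistent for every $\alpha\in(0,2]$. It remains so if the sources have no moments either.

Next take $p=10$ and $q=3$, with Gaussian noise at $m$ sensors. If the other sensors have Cauchy noise, then $\nu=(m-2)(m-3)$ for $m\ge3$ and $\nu=0$ otherwise. The RMDL estimator is then consistent for almost every $A$ exactly when $m\ge5$. If the other sensors have tail index $6/5$, a Gaussian sensor paired with an impulsive one also counts, and the condition becomes $m\ge3$.

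Finally, with $p=10$, the estimator $\hat q_{\rm CF}$ counts up to seven sources for almost every $A$, in independent sensor noises of any distributions. Eight Gaussian sources are unidentifiable on an open set of steering matrices.

## V. Summary and Concluding Remarks

With independent sensor noises, the RMDL estimator tolerates infinite variance and asymptotically fails only by missing sources. Condition (4) gives the exact limit for noises of a common shape, and the pair count of Theorem 3 gives it for unequal tail indices. Replacing the sample covariance by (8) removes all moment conditions over the whole range (3).

The array size was fixed throughout, and the results for (2) concern convergence in probability. The almost sure behavior of (2) under infinite variance, and the choice of a good kernel for short records, remain open.

## Appendix A: Proof of Lemma 1

Put $k=q-1$ and $\Phi(B)=(BB^H)_{\mathcal E}$ for $B\in\mathbb C^{p\times k}$. As in the rigidity approach to matrix completion [14], we study the orthogonal complement of the range of the differential. Since $d\Phi_B(X)=(XB^H+BX^H)_{\mathcal E}$, a matrix $\Omega\in H_{\mathcal E}$ lies in that complement exactly when $\Omega B=0$.

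For a dense set of $B$, the column space of $B$ is that of $\binom{I_k}{C}$, and every $C$ occurs. Let $c_1,\dots,c_k$ be the columns of $C$. The Hermitian solutions of $\Omega B=0$ are
$$\Omega=\begin{pmatrix}C^HZC&-C^HZ\\-ZC&Z\end{pmatrix},$$
where $Z$ is Hermitian and indexed by $q,\dots,p$. For $\Omega$ to lie in $H_{\mathcal E}$, the block $Z$ must be supported on $\mathcal E$. Such $Z$ form a real vector space of dimension $\nu=\nu(\mathcal E)$.

For such $Z$, the other off-diagonal constraints hold automatically:

- If row $j$ of $Z$ is zero, so is row $j$ of $ZC$.
- If row $j$ of $Z$ is nonzero, the staircase property puts $(i,j)$ in $\mathcal E$ for every $i\le k$.
- If $Z\ne0$, two uses of that property put every pair $i\ne j$ with $i,j\le k$ in $\mathcal E$.

Only the $k$ real linear equations $c_i^HZc_i=0$ remain.

(a) If $\nu>k$, these equations always have a nonzero solution. Hence $d\Phi$ fails to be onto on a dense set, and so everywhere. By the Jacobian criterion, the coordinate polynomials of $\Phi$ are algebraically dependent. Thus $\mathcal I\ne\{0\}$.

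We now use the classical argument that secant varieties grow until they fill the space. Suppose every $f\in\mathcal I$ vanished at $(AA^H)_{\mathcal E}$ for all $A\in\mathbb C^{p\times q}$. Then $\mathcal I$ would be closed under translation of the argument by $(bb^H)_{\mathcal E}$, for every vector $b$. Iterating and evaluating at zero gives $f(L_{\mathcal E})=0$ for all $L\succeq0$. These $L_{\mathcal E}$ fill $H_{\mathcal E}$, because the diagonal of $L$ is free. So $\mathcal I=\{0\}$, a contradiction.

Hence $A\mapsto f((AA^H)_{\mathcal E})$ is a nonzero polynomial for some $f\in\mathcal I$, and its zero set is null. Replace $A$ by $AG^{1/2}$.

(b) If $\nu\le k$, choose the $c_i$ successively so that each equation lowers the dimension of the solution space until it is zero. This is possible because a nonzero Hermitian $Z$ has $c^HZc\neq0$ for some $c$. Then $d\Phi$ is onto at $B_0=\binom{I_k}{C}$. By the implicit function theorem, $\Phi$ maps each neighborhood of $B_0$ onto a neighborhood of $\Phi(B_0)$. A small enough neighborhood $\mathcal U$ of $B_0B_0^H$ therefore has the second property. It contains $AGA^H$ whenever $AG^{1/2}$ is close to $[B_0,0]$, which gives the first.

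(c) Choose disjoint sets $I,J$ of $q$ rows with $A_I$ and $A_J$ nonsingular. Take $f(L)=|\det L_{IJ}|^2$. ∎

## Appendix B: Proof of Theorem 1

We begin with a deterministic lemma that holds however ill-conditioned the matrices are.

**Lemma 3.** Let $R\succ0$, let $R'$ be Hermitian, and put $\eta=\|R^{-1/2}(R'-R)R^{-1/2}\|_F$.

(a) If $\eta\le1/2$, then $R'\succ0$ and $D(R'\|R)\le\eta^2$.

(b) If $0<\gamma\le1$ and $\eta\le\gamma/4$, then $|\Delta_k(R')-\Delta_k(R)|\le\gamma\Delta_k(R)+2\eta^2/\gamma$.

(c) If $d=D(R\|\Sigma)\le1/18$, then $|\Sigma_{ij}-R_{ij}|^2\le16\,d\,R_{ii}R_{jj}$.

*Proof.* The function $F(\lambda)=\lambda-1-\log\lambda=\int_1^\lambda(u-1)u^{-1}du$ satisfies
$$\frac{(\lambda-1)^2}{2\max(1,\lambda)}\le F(\lambda)\le\frac{(\lambda-1)^2}{2\min(1,\lambda)}.$$
Summing the upper bound over the eigenvalues of $R^{-1/2}R'R^{-1/2}$ gives (a).

The lower bound implies $|\lambda-1|\le\sqrt{2F(\lambda)}+2F(\lambda)$. For $\Sigma\succ0$, let $M=R^{1/2}\Sigma^{-1}R^{1/2}$. Then $d=D(R\|\Sigma)$ is the sum of $F$ over the eigenvalues of $M$, so
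$$\|M-I\|_F\le\sqrt{2d}+2d.\tag{9}$$
Direct expansion gives
$$D(R'\|\Sigma)=d+D(R'\|R)+\operatorname{Tr}\{(\Sigma^{-1}-R^{-1})(R'-R)\}.$$
By (a), (9) and the Cauchy–Schwarz inequality,
$$|D(R'\|\Sigma)-d|\le\eta^2+\eta\sqrt{2d}+2\eta d\le\gamma d+2\eta^2/\gamma,$$
where we used $\eta\sqrt{2d}\le\gamma d/2+\eta^2/\gamma$. Taking infima over $\Sigma\in\mathcal M_k$ proves (b).

If $d\le1/18$, then (9) gives $\|M-I\|\le\frac43\sqrt{2d}\le\frac49$, and hence $\|M^{-1}-I\|\le4\sqrt d$. Since $\Sigma-R=R^{1/2}(M^{-1}-I)R^{1/2}$, part (c) follows. ∎

*Step 1: distance between $\hat R$ and $\tilde R$.* Condition on the sources. Write their data matrix as $\sqrt N\,SU$, where $U$ has at most $q$ rows and these rows are orthonormal. Since the noise has no atoms, $T\succ0$ almost surely. Write the noise data matrix as $\sqrt N\,T^{1/2}V$, where the rows of $V$ are independent unit vectors. With $K=[AS,\ T^{1/2}]$,
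$$\tilde R=KK^H,\qquad \hat R-\tilde R=KYK^H,\qquad Y=\begin{pmatrix}0&UV^H\\VU^H&VV^H-I\end{pmatrix}.$$
The matrix $\tilde R^{-1/2}K$ has orthonormal rows, so
$$\eta:=\|\tilde R^{-1/2}(\hat R-\tilde R)\tilde R^{-1/2}\|_F\le\|Y\|_F.$$

Let $v$ be a row of $V$. The $N\times N$ matrix $\mathbb E\,v^Hv$ has trace one and is invariant under permutations of time. In the symmetric case, sign changes make it diagonal, so it equals $I/N$. In the centered case it annihilates $\mathbf 1$, so it equals $(I-\mathbf 1\mathbf 1^T/N)/(N-1)$. The latter is Pitman's permutation calculation [15].

In both cases $\mathbb E|uv^H|^2\le1/(N-1)$ for every unit row vector $u$ independent of $v$. The matrix $Y$ has at most $2pq+p(p-1)\le3p^2$ nonzero entries, each of this form. Hence $\mathbb E\,N\eta^2\le6p^2$. By Markov's inequality, the event
$$N\eta^2\le\epsilon^2c_N/256\tag{10}$$
has the probability stated in the theorem.

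*Step 2: comparison of the criteria.* This step uses only (10), $c_N\le N$ and $\tilde R\in\mathcal M_q$. Since $\eta\le\epsilon/16$, Lemma 3(b) with $\gamma=\epsilon/4$ gives
$$|N\Delta_k(\hat R)-N\Delta_k(\tilde R)|\le\tfrac\epsilon4N\Delta_k(\tilde R)+\tfrac\epsilon{32}c_N.$$
In particular $0\le N\Delta_q(\hat R)\le\epsilon c_N/32$. Every $k>q$ pays an extra penalty of at least $3c_N$, which proves the first assertion.

For $k<q$, let $g_k=c_N(\pi_q-\pi_k)\ge3c_N$. If $\Lambda_N\ge1+\epsilon$, then for every such $k$,
$$N\Delta_k(\hat R)-N\Delta_q(\hat R)\ge(1-\tfrac\epsilon4)(1+\epsilon)g_k-\tfrac\epsilon{16}c_N>g_k .$$
So $q$ is selected. If $\Lambda_N\le1-\epsilon$, then some $k<q$ satisfies
$$N\Delta_k(\hat R)\le(1+\tfrac\epsilon4)(1-\epsilon)g_k+\tfrac\epsilon{32}c_N<g_k.$$
This $k$ is preferred to $q$, so the estimate is less than $q$. ∎

## Appendix C: Proofs of Theorems 2 and 3

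*A sufficient condition.* Suppose $L=AR_sA^H$ is regular on $\mathcal E$, and that
$$(1+\tau_i)(1+\tau_j)=o_P(N/\log N)\quad\text{for all }(i,j)\in\mathcal E.\tag{11}$$
For $\Sigma\in\mathcal M_{q-1}$, the matrix $\Sigma_{\mathcal E}$ lies in the common zero set of $\mathcal I$. That set is closed and does not contain $L_{\mathcal E}$. Also $\tilde R_{\mathcal E}=\hat L_{\mathcal E}\to L_{\mathcal E}$ in probability. So there is $\delta>0$ such that, with probability tending to one, every such $\Sigma$ differs from $\tilde R$ by at least $\delta$ in some entry of $\mathcal E$. Lemma 3(c) then gives
$$\Delta_{q-1}(\tilde R)\ge\min\Big\{\frac1{18},\ \frac{\delta^2}{16\max_{(i,j)\in\mathcal E}\tilde R_{ii}\tilde R_{jj}}\Big\}.$$
Since $\tilde R_{ii}=\tau_i+O_P(1)$, condition (11) yields $\Lambda_N\to\infty$ in probability. Consistency follows from Theorem 1.

*Bounds on the realized powers.* In terms of the raw noise, under either convention in (B),
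$$\tfrac12\max_t|n_i(t)-n_i(1)|^2\le N\tau_i\le\sum_t|n_i(t)|^2.\tag{12}$$
The function $\min(\cdot,1)$ is subadditive on $[0,\infty)$, so for $b>0$,
$$\mathbb E\min(N\tau_i/b,1)\le\frac Nb\int_0^bP(|n_i|^2>y)\,dy.\tag{13}$$

*Theorem 2, sufficiency.* Condition (4) says that $P(|\xi|^2>y)=o(y^{-2/3}(\log y)^{-1/3})$. Take $b=N^{3/2}(\log N)^{-1/2}$. The right side of (13) is then $o(Nb^{-2/3}(\log b)^{-1/3})=o(1)$. Thus $\tau_i=o_P(\sqrt{N/\log N})$, and (11) holds for the full pattern.

*Theorem 2, necessity.* If (4) fails, there are $a>0$ and a sequence $y\to\infty$ with
$$P(|\xi|^2>y)\ge a\,y^{-2/3}(\log y)^{-1/3}.$$
Fix $\kappa>0$, and take $N=\lceil\kappa y^{2/3}(\log y)^{1/3}\rceil$. With probability at least $(1-e^{-\kappa a})^p-o(1)$, we have $\|\hat L\|_F\le2\|L\|_F$, and every sensor satisfies
$$\max_t|n_i(t)|^2>\sigma_i^2y,\qquad |n_i(1)|^2\le\sigma_i^2y/4 .$$
On this event (12) gives $\min_i\tau_i\ge\sigma^2y/(8N)$, where $\sigma=\min_i\sigma_i$. This lower bound tends to infinity, so Lemma 3(a) applies for large $N$:
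$$N\Delta_0(\tilde R)\le ND(\tilde R\|T)\le\frac{N\|\hat L\|_F^2}{\min_i\tau_i^2}\le\frac{256\|L\|_F^2}{\sigma^4}\,\frac{N^3}{y^2}.$$
Now $N^3/y^2\sim\frac32\kappa^3\log N$. For a small fixed $\kappa$, the event therefore implies $\Lambda_N\le1/2$. By Theorem 1, the probability of underestimation stays bounded away from zero along this sequence of $N$. ∎

*Theorem 3.* We first show that $\tau_i/N^{2/\alpha_i-1}$ and its reciprocal are bounded in probability. For $\alpha_i=2$, the law of large numbers gives $\tau_i$ a positive limit.

For $\alpha_i<2$, use (13) with $b=uN^{2/\alpha_i}$. It gives $P(N\tau_i\ge b)\le Cu^{-\alpha_i/2}$. In the other direction, for fixed $u>0$ and large $N$,
$$P\big(\max_t|n_i(t)|\le uN^{1/\alpha_i}\big)\le\exp(-cu^{-\alpha_i}).$$
Here $c,C>0$ depend only on the noise distribution. Together with (12), this proves the claim. It also follows that $P(\min_i\tau_i\ge\tau_0)\to1$ for some constant $\tau_0>0$.

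Let $\mathcal E$ consist of the pairs $i\neq j$ with $1/\alpha_i+1/\alpha_j<3/2$. It is a staircase, and $\nu(\mathcal E)=\nu$. The ratio $N/(\tau_i\tau_j)$ has exact order $N^{3-2/\alpha_i-2/\alpha_j}$ in probability. Hence (11) holds on $\mathcal E$, while $N/(\tau_i\tau_j)=O_P(1)$ for all other pairs $i\ne j$. Part (a) now follows from Lemma 1(a) and the sufficient condition.

For (b), apply Lemma 1(b) with $G=R_s$ and $\epsilon=\tau_0/2$, and take $A$ with $AR_sA^H\in\mathcal U$. With probability tending to one, $\hat L\in\mathcal U$ and $T\succeq\tau_0I$. Let $L'$ be the matrix that the lemma associates with $\hat L$, and put
$$\Sigma=L'+T+\operatorname{diag}(\hat L-L').$$
Then $\Sigma\in\mathcal M_{q-1}$ and $\Sigma\succeq T/2$. The difference $\tilde R-\Sigma$ vanishes on the diagonal and on $\mathcal E$, and its Frobenius norm is less than $\epsilon$. Consequently
$$\|\Sigma^{-1/2}(\tilde R-\Sigma)\Sigma^{-1/2}\|_F^2\le4\sum_{i\ne j,\ (i,j)\notin\mathcal E}\frac{\epsilon^2}{\tau_i\tau_j}=O_P(1/N).$$
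By Lemma 3(a), $N\Delta_{q-1}(\tilde R)=O_P(1)$. So $\Lambda_N\to0$ in probability whenever $c_N\to\infty$, and Theorem 1 applies. ∎

## Appendix D: Proof of Theorem 4

Put $Z=\|x\|^2=\|xx^H\|_F$, $M(t)=\mathbb E\min(Z^2,t)$ and $b=\sqrt{N\log N}$. We have $P(Z>u)\le M(u^2)/u^2$. So (5) gives $NP(Z>b)\to0$ and
$$\mathbb E[Z;Z>b]=bP(Z>b)+\int_b^\infty P(Z>u)\,du=o\big(\sqrt{(\log N)/N}\big).$$
The sample average of $xx^H1\{Z\le b\}$ has total variance at most $M(b^2)/N=o((\log N)/N)$. It follows that $N\|\hat R-R\|_F^2=o_P(\log N)$.

Now use Step 2 of Appendix B with $\epsilon=1$ and with $R$ in place of $\tilde R$. Event (10) has probability tending to one, and $\Lambda_N\to\infty$. This proves consistency.

For the converse, note that $\hat R\succ0$ almost surely when $N\ge p$. Let $\beta=|\hat R_{12}|^2/(\hat R_{11}\hat R_{22})$. The infimum $\Delta_0(\hat R)$ is attained at the diagonal part of $\hat R$. Restoring the entries $(1,2)$ and $(2,1)$ gives a member of $\mathcal M_1$, and lowers the divergence by $-\log(1-\beta)\ge\beta$. Thus $\hat q_{\rm RMDL}=0$ implies $N\beta\le(2p-1)c_N$.

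Since $\hat R_{ii}\to\mathbb E\rho^2$, consistency implies that $P(|N\hat R_{12}|^2>Cb^2)\to0$ for some constant $C$. Given all $\rho(t)$ and $g_1(t)$, the variable $N\hat R_{12}$ is $\mathcal{CN}(0,Q)$ with $Q=\sum_t\rho(t)^4|g_1(t)|^2$. So $\mathbb E\exp(-Cb^2/Q)\to0$, which forces $Q/b^2\to0$ in probability.

With $W=\rho^4|g_1|^2$, this gives $(\mathbb Ee^{-W/b^2})^N\to1$. Hence $N\,\mathbb E\min(W/b^2,1)\to0$. Since $|g_1|\ge1$ with probability $1/e$, we obtain $\mathbb E\min(\rho^4,N\log N)=o(\log N)$. Monotonicity in $t$ and the bound
$$\min(\|x\|^4,t)\le(1+\|g\|^4)\min(\rho^4,t)$$
now give (5). ∎

## Appendix E: Proofs of Lemma 2 and Theorem 5

*Proof of Lemma 2.* Let $y=s-s'$, where $s'$ is an independent copy of $s$. Let $\mathcal W$ be the real span of the support of $y$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$ for the inner product $\operatorname{Re}z^Hy$. Since
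$$|\varphi_s(z)|^2=\mathbb E\cos(2\operatorname{Re}z^Hy),$$
the function $\psi_s$ depends only on $\Pi z$.

Choose finitely many support points that span $\mathcal W$. For small nonzero $z\in\mathcal W$, the cosine is less than one at one of these points, so $\psi_s(z)>0$. Fix $\rho$ so small that this holds for $\|z\|\le\rho$, that $\psi_s$ is finite there, and that $\mathcal G_\rho=\mathcal G$.

Let $g$ be a smooth probability density supported in the unit ball. Put $g_b(z)=b^{-2q}g(z/b)$ and $u=\psi_s*g_b$, with $b<\rho/4$. The function $\psi_s$ vanishes at zero and has a positive minimum on the sphere of radius $\rho/2$ in $\mathcal W$. For small $b$ and $\delta>0$, the minimum of $u(z)-\delta\|z\|^2$ over the corresponding ball of $\mathcal W$ is therefore attained at a point $z_0$ off the sphere.

Since $u$ depends only on $\Pi z$, its second derivative at $z_0$ in any direction $a$ is at least $2\delta\|\Pi a\|^2$. The quantity $a^H(\mathcal Hu)a$ is one quarter of the sum of the second derivatives in the directions $a$ and $\mathrm ia$. Hence
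$$a^H\mathcal Hu(z_0)\,a\ge\tfrac\delta2\big(\|\Pi a\|^2+\|\Pi(\mathrm ia)\|^2\big).$$
If the right side vanishes, then $a^Hy=0$ almost surely, and nondegeneracy gives $a=0$. Thus $\mathcal Hu(z_0)\succ0$. This matrix belongs to $\mathcal G$, through the test function $g_b(z_0-\cdot)$.

If $s$ has a finite covariance, then
$$\psi_s(z)=z^HR_sz+\operatorname{Re}\mathbb E\big[(z^H(s-\mathbb Es))^2\big]+o(\|z\|^2).$$
The second term has zero complex Hessian. Also $\int\|\mathcal Hg_b\|_F\,dz=O(b^{-2})$. Therefore $\int\psi_s\mathcal Hg_b\,dz\to R_s$ as $b\to0$. Since $\mathcal G$ is closed, $R_s\in\mathcal G$. ∎

*Proof of Theorem 5.* Conditions (a)–(c) imply the regularity hypothesis by Lemmas 1 and 2. The rest of the proof has five steps. When $q=0$, the source terms and Step 3 are omitted.

*Step 1: the radius.* Let $m_0$ and $m_1$ be the least integers $m\ge0$ for which $P(\|x\|\le2^m)$ is at least $0.85$ and $0.95$, respectively. Hoeffding's inequality gives
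$$P(\hat m\notin[m_0,m_1])\le2e^{-N/200}.\tag{14}$$
Fix $m\in[m_0,m_1]$ and $r=2^{-m-2}$. For $\|w\|\le1$,
$$\operatorname{Re}\varphi(rw)\ge0.85\cos\tfrac12-0.15>\tfrac12 .$$
Let $\hat\Gamma_m$ be (8) computed with this $r$. Its population version is $\Gamma_m=\int\psi(rw)\mathcal Hh(w)\,dw$, and (6) holds on the whole domain of integration.

*Step 2: the structure of $\Gamma_m$.* The term $\psi_i(rw_i)$ contributes only to entry $(i,i)$. Indeed, every other entry of $\mathcal Hh$ involves a derivative in a variable other than $w_i$, and integrating over that variable gives zero.

For the source term, let $h$ be any real smooth function supported in the closed unit ball. Let $g_h$ be the density of the image of the signed measure $h(w)\,dw$ under the surjection $w\mapsto rA^Hw$. It is smooth and compactly supported. Then
$$\int\psi_s(rA^Hw)\,\mathcal Hh(w)\,dw=A\,G_m(h)A^H,\qquad G_m(h)=r^2\!\int\psi_s\,\mathcal Hg_h\,dz.\tag{15}$$
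With a smooth function in place of $\psi_s$, this follows from integration by parts and the chain rule. It extends to $\psi_s$ by uniform approximation on the image of the closed ball. The matrix $G_m(h)$ is Hermitian, so $d_q(\Gamma_m)=0$.

*Step 3: almost every kernel keeps all the sources.* Let $g$ be a test function supported close enough to zero. Then $g=g_h$ for
$$h(w)=g(rA^Hw)\,\chi(\Pi_0w),$$
where $\Pi_0$ projects onto $\ker A^H$ and $\chi$ is a suitably normalized bump with small support. This $h$ has compact support in the open unit ball. So the values of the linear map $G_m$ on such functions include all of $\mathcal G$.

Put $h_\theta(w)=h_0(w)\exp(\operatorname{Re}\theta^Hw)$. Suppose a real linear functional vanishes on $G_m(h_\theta)$ for every $\theta$. Differentiating at $\theta=0$ shows that it vanishes on $G_m(h_0Q)$ for every real polynomial $Q$. If $h$ is smooth with compact support in the open ball, then $h/h_0$ is a $C^2$ limit of polynomials on the closed ball. By (15) and the injectivity of $A$, the map $G_m$ is continuous in the $C^2$ norm. So the functional vanishes on $G_m(h)$, and hence on $\mathcal G$.

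It follows that the span of the matrices $G_m(h_\theta)$ contains $\mathcal G$. This span has dimension at most $q^2\le p^2$. Every element of $\mathcal G$ therefore equals $G_m(h)$ for some $h$ of the form (7), before rescaling.

By hypothesis there are $G\in\mathcal G$ and $f\in\mathcal I$ with $f((AGA^H)_{\mathcal E})\ne0$, where $\mathcal E$ is the full pattern. Thus $f((AG_m(h)A^H)_{\mathcal E})$ is a real analytic function of the parameters $(\zeta_l,\theta_l)$ that is not identically zero. It is nonzero for almost every choice of them.

The polynomial $f$ vanishes on the off-diagonal part of every Hermitian matrix of rank less than $q$, whether or not that matrix is semidefinite. To see this, note that $f((B\operatorname{diag}(\lambda)B^H)_{\mathcal E})$ is a polynomial in $\lambda\in\mathbb R^{q-1}$ that vanishes on the positive orthant.

The zero set of $f$ is closed, so $d_{q-1}(\Gamma_m)>0$ for almost every kernel. Rescaling $h$ preserves this. Fix a kernel for which
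$$\delta=\min_{m_0\le m\le m_1}d_{q-1}(\Gamma_m)>0.$$

*Step 4: the sampling error.* Let $\mu$ be the probability measure $\|\mathcal Hh(w)\|_F\,dw$. The functions
$$X_t(w)=\exp(2\mathrm ir\operatorname{Re}w^Hx(t))-\varphi(rw)$$
are independent centered elements of $L^2(\mu)$ with norm at most $2$. Since $u\mapsto\log\max(u,\frac12)$ is $2$-Lipschitz,
$$e_m:=\|\hat\Gamma_m-\Gamma_m\|_F\le\frac2N\Big\|\sum_{t\le N}X_t\Big\|_{L^2(\mu)}.$$
Pinelis's inequality [20, Theorem 3.5] states that independent centered elements of a separable Hilbert space, with norms at most $B$, satisfy
$$P\Big(\max_{n\le N}\Big\|\sum_{t\le n}X_t\Big\|\ge u\Big)\le2e^{-u^2/(2NB^2)}.$$
With $B=2$ we get
$$P(Ne_m^2\ge3c_N)\le2e^{-3c_N/32}.\tag{16}$$
Applying the same inequality with $N=2^l$ and $u^2=16\cdot2^l\log l$ gives the summable bound $2/l^2$. By the Borel–Cantelli lemma,
$$Ne_m^2=O(\log\log N)\quad\text{almost surely}.\tag{17}$$

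*Step 5: the decision.* Suppose $\hat m=m\in[m_0,m_1]$ and $Ne_m^2<3c_N$. Each $d_k$ is $1$-Lipschitz, so $Nd_q(\hat\Gamma)^2<3c_N$ and no $k>q$ is selected.

For large $N$, the condition $c_N=o(N)$ also gives $e_m\le\delta/4$. Then every $k<q$ satisfies
$$Nd_k(\hat\Gamma)^2-Nd_q(\hat\Gamma)^2\ge N\delta^2/2>c_N\pi_q .$$
Hence $\hat q_{\rm CF}=q$. By (14) and (16), for large $N$,
$$P(\hat q_{\rm CF}\ne q)\le2e^{-N/200}+2(m_1-m_0+1)e^{-3c_N/32}\le Ce^{-c_N/11}.$$
Enlarging $C$ covers the remaining $N$. Strong consistency follows from (14), the Borel–Cantelli lemma and (17).

Finally, consider the singular value version. There $d_k$ is the Frobenius distance from the $(I,J)$ block to the matrices of rank at most $k$. It is again $1$-Lipschitz, and $d_q(\Gamma_m)=0$ by Step 2. Step 3, with the determinant polynomial from the proof of Lemma 1(c), gives $d_{q-1}(\Gamma_m)>0$ for almost every kernel. Steps 4 and 5 are unchanged. ∎
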